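\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{hypothesis}{Hypothesis}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\HX}{\mathcal{H}_{\mathcal{X}}}
\newcommand{\HZ}{\mathcal{H}_{\mathcal{Z}}}
\newcommand{\HO}{\mathcal{H}_{\Omega}}
\newcommand{\HS}{\mathcal{L}_2}

\title{A Short Proof of the Convergence Rate of\\
Kernel Instrumental Variable Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel instrumental variable regression (KIV) estimates a nonlinear causal
relationship from confounded data by running two ridge regressions, the second
on features learned by the first. Singh, Sahani, and Gretton derived a rate for
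its excess error, which matches the optimal single-stage rate once the first
stage has enough observations. We prove their theorem in full in about one
page. Both stages follow from one bound for ridge regression with perturbed
features, and that bound follows from the normal equation and the variance of
a sample mean. The proof uses no intermediate estimator, no exponential
concentration inequality, and no earlier learning rate. The same argument also
shows that a much smaller first stage sample suffices.
\end{abstract}

\section{Introduction}

When an input $X$ and an output $Y$ share an unobserved cause, regressing $Y$
on $X$ does not recover the effect of $X$ on $Y$. An instrument $Z$, which
moves $X$ but is unrelated to the confounding noise, can restore
identification. KIV, due to Singh, Sahani, and Gretton \cite{singh}, uses the
instrument in two steps. \textit{Stage 1} estimates the conditional mean, given
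$Z$, of features of $X$ in a reproducing kernel Hilbert space (RKHS).
\textit{Stage 2} regresses $Y$ on the estimated conditional means.

The main result of that paper \cite[Theorem 4]{singh} bounds the excess error
of KIV in terms of the two sample sizes. Its proof treats the stages by
different methods, and imports much of the stage 2 analysis from
\cite{caponnetto,szabo}.

We give a direct proof that treats the stages alike. The idea is to regard the
error in the features and the error from sampling as a single perturbation of
the normal equation. Consider a ridge regression with parameter $\tau$ whose
target has smoothness $s\in(1,2]$. In a suitable norm, the bias is of order
$\tau^{s/2}$, and a perturbation of that order leaves the total error at that
order (Proposition~\ref{ridge}). The tuning rules of \cite{singh} keep the
perturbation this small in each stage. Applying the proposition twice proves
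their theorem, which is Theorem~\ref{rate} below. The complete proof is in
Appendices~\ref{app:ridge}--\ref{app:stage2}.

As a by-product, we lower the number $n$ of stage 1 observations that suffices
for the single-stage rate with $m$ stage 2 observations. For the usual linear
stage 2 kernel, the prescription of \cite{singh} always exceeds $n=m^3$,
whereas $n=m^2$ is always enough (Theorem~\ref{fewer}).

\section{Related work}

The original proof \cite{singh} extends Smale and Zhou \cite{smale} in stage 1.
In stage 2 it follows the analysis of distribution regression by Szab\'o et al.\
\cite{szabo}, which builds on Caponnetto and De Vito \cite{caponnetto}. This
route compares the estimator with an infeasible one that knows the true
features, and then analyzes the infeasible estimator separately. Refinements
for distribution regression \cite{fang,bachoc} keep that structure.
Appendix~\ref{app:compare} lists the steps that we avoid.

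Later analyses of KIV pursue other goals. Meunier et al.\ \cite{meunier} obtain
minimax rates in $L^2(X)$ under a link condition, and Baquet and Van Bever
\cite{baquet} allow Hilbert-valued outputs and misspecification. Both use a
linear stage 2 kernel and introduce intermediate regularized solutions. Their
norms are stronger than ours and their hypotheses differ. Measuring the stage 1
error in mean square, as we do in Theorem~\ref{fewer}, is a device found in
these works.

For single-stage ridge regression, Mourtada and Rosasco \cite{mourtada} give an
elementary analysis by exchangeability. It concerns exactly observed features
and, as they point out, its bias bound is suboptimal in the smoothness range
needed here.

Our individual tools are standard. Weighting by the regularized covariance
operator, and the effective dimension that results, appear in
\cite{zhang,caponnetto,hsu}. Second moment bounds like \eqref{variance} appear
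in \cite{caponnetto,lin}. Inequality \eqref{basic} is the textbook perturbation
bound for a linear system, written in the weighted norm. That an operator-valued
unknown can be handled like a vector is a theme of \cite{mollenhauer}. Our
contribution is to combine these into one statement that covers both stages and
the passage between them.

\section{Problem setting and definitions}

\textbf{Instrumental variable:} Let $(X,Y,Z)$ take values in
$\mathcal{X}\times\mathcal{Y}\times\mathcal{Z}$ and have law $\rho$. The output
space $\mathcal{Y}$ is a real separable Hilbert space, usually $\mathbb{R}$. The
causal model \cite[Hypothesis 1]{singh} is $Y=h(X)+e$ with $\Ex[e|Z]=0$, where
the law of $X$ given $Z=z$ varies with $z$. This model gives the target its
causal meaning. The proof of Theorem~\ref{rate} does not otherwise use it.

\textbf{Operators:} We write $\|\cdot\|$ for vector and operator norms, and
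$\|\cdot\|_2$ for the norm of the space $\HS$ of Hilbert-Schmidt operators.
Recall that $\|M\|\le\|M\|_2=\|M^*\|_2$ and $\|MM'\|_2\le\|M\|\|M'\|_2$. We
identify a vector $u$ with the operator $t\mapsto tu$ on $\mathbb{R}$, so that
$u^*=\langle u,\cdot\rangle$ and $\|u\|_2=\|u\|$. The \textit{effective
dimension} of a positive trace class operator $\Sigma$ is
$\mathcal{N}_{\Sigma}(\tau)=\tr[(\Sigma+\tau)^{-1}\Sigma]$.

\textbf{RKHS model:} Let $\psi:\mathcal{X}\to\HX$ and $\phi:\mathcal{Z}\to\HZ$
be the feature maps of two scalar-valued RKHSs. The \textit{conditional mean
embedding} is $\mu(z)=\Ex[\psi(X)|Z=z]$. Let $\HO$ be an RKHS of functions from
$\HX$ to $\mathcal{Y}$ with kernel $\Omega$. Its feature at $u\in\HX$ is the
operator $\Omega_u:\mathcal{Y}\to\HO$, $y\mapsto\Omega(\cdot,u)y$, and
$H(u)=\Omega_u^*H$ for $H\in\HO$. The usual choice is the linear kernel, for
which $\mathcal{Y}=\mathbb{R}$, $\HO\cong\HX$, and $\Omega_u=u$. As in
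\cite{singh}, nonlinear kernels are allowed. The covariance operators of the
two stages are
\[
T_1=\Ex[\phi(Z)\phi(Z)^*],\qquad T=\Ex[\Omega_{\mu(Z)}\Omega_{\mu(Z)}^*].
\]

\section{Learning problem and algorithm}

The data are $n$ i.i.d.\ copies $(x_i,z_i)$ of $(X,Z)$ and $m$ i.i.d.\ copies
$(\tilde y_i,\tilde z_i)$ of $(Y,Z)$. Each empirical objective below is a
strongly convex quadratic, and its closed form comes from setting the gradient
to zero.

\subsection{Stage 1}

For $\lambda>0$, the estimated embedding is
$\mu^n_\lambda(z)=(E^n_\lambda)^*\phi(z)$, where
\begin{align*}
E^n_\lambda
&=\argmin_{E\in\HS(\HX,\HZ)}\
\frac1n\sum_{i=1}^n\|\psi(x_i)-E^*\phi(z_i)\|^2+\lambda\|E\|_2^2\\
&=\Big(\frac1n\sum_{i=1}^n\phi(z_i)\phi(z_i)^*+\lambda\Big)^{-1}
\frac1n\sum_{i=1}^n\phi(z_i)\psi(x_i)^*.
\end{align*}

\subsection{Stage 2}

The target $H_\rho$ is the unconstrained minimizer of
$\mathcal{E}(H)=\Ex\|Y-H(\mu(Z))\|^2$. For $\xi>0$, its estimator is
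\begin{align*}
\hat H^m_\xi
&=\argmin_{H\in\HO}\
\frac1m\sum_{i=1}^m\|\tilde y_i-H(\mu^n_\lambda(\tilde z_i))\|^2+\xi\|H\|^2\\
&=\Big(\frac1m\sum_{i=1}^m\Omega_{\mu^n_\lambda(\tilde z_i)}
\Omega_{\mu^n_\lambda(\tilde z_i)}^*+\xi\Big)^{-1}
\frac1m\sum_{i=1}^m\Omega_{\mu^n_\lambda(\tilde z_i)}\tilde y_i.
\end{align*}
KIV then estimates $h(x)$ by $\hat H^m_\xi(\psi(x))$.

\section{Consistency}

\subsection{A bound for both stages}

The two closed forms are instances of the following. Let
$\mathcal{H},\mathcal{U},\mathcal{K}$ be real separable Hilbert spaces. Consider
a random feature $A\in\HS(\mathcal{U},\mathcal{H})$ and a random response
$V\in\HS(\mathcal{K},\mathcal{U})$, with i.i.d.\ copies $(A_i,V_i)_{i=1}^N$.
Scalar regression is the case $\mathcal{U}=\mathcal{K}=\mathbb{R}$. Let
$\hat A_i:\mathcal{U}\to\mathcal{H}$ be random bounded operators, which may
depend on the sample in any way. For $\tau>0$, define
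\[
\Sigma=\Ex[AA^*],\quad g=\Ex[AV],\quad
\hat\Sigma=\frac1N\sum_{i=1}^N\hat A_i\hat A_i^*,\quad
\hat g=\frac1N\sum_{i=1}^N\hat A_iV_i,\quad
\hat\theta=(\hat\Sigma+\tau)^{-1}\hat g.
\]

\begin{proposition}\label{ridge}
Suppose $\|A\|_2,\|V\|_2\le R$ almost surely. Suppose $\Sigma\theta=g$, where
$\theta=\Sigma^{\frac{s-1}{2}}F$ for some $s\in(1,2]$ and
$F\in\HS(\mathcal{K},\mathcal{H})$. Let $N\to\infty$ and $\tau\to0$ with
\begin{equation}\label{conditions}
\frac{\mathcal{N}_\Sigma(\tau)}{N}=O(\tau^s),\qquad
\max_i\|\hat A_i-A_i\|^2=O_p(\tau^{s+1}).
\end{equation}
Then
\[
\|\Sigma^{1/2}(\hat\theta-\theta)\|_2^2+\tau\|\hat\theta-\theta\|_2^2
=O_p(\tau^s).
\]
\end{proposition}

The proof is in Appendix~\ref{app:ridge}.

\subsection{Stage 1}

\textbf{Assumptions:} We use the following parts of
\cite[Hypotheses 2--5]{singh}.

\begin{hypothesis}\label{h1}
Suppose that
\begin{enumerate}
\item $\mathcal{X}$ and $\mathcal{Z}$ are Polish, their kernels are continuous,
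and $\|\psi(x)\|\le Q$, $\|\phi(z)\|\le\kappa$ for all $x,z$.
\item Stage 1 is well specified: $\mu(Z)=E_\rho^*\phi(Z)$ almost surely, where
$E_\rho\in\HS(\HX,\HZ)$ is the conditional expectation operator.
\item $E_\rho=T_1^{\frac{c_1-1}{2}}G_1$ with $c_1\in(1,2]$ and
$\|G_1\|_2^2\le\zeta_1$.
\end{enumerate}
\end{hypothesis}

\textbf{Convergence:} The stage 1 features are observed exactly, so only the
first condition in \eqref{conditions} has to be checked.

\begin{theorem}\label{stage1}
Under Hypothesis~\ref{h1}, with $\lambda=n^{-\frac{1}{c_1+1}}$,
\[
\|E^n_\lambda-E_\rho\|_2^2=O_p(\lambda^{c_1-1}),\qquad
\|T_1^{1/2}(E^n_\lambda-E_\rho)\|_2^2=O_p(\lambda^{c_1}).
\]
\end{theorem}

The first rate is that of \cite[Theorem 2]{singh}. The second is needed only
for Theorem~\ref{fewer}.

\subsection{Stage 2}

\textbf{Assumptions:} We use the following parts of
\cite[Hypotheses 6--9]{singh}.

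\begin{hypothesis}\label{h2}
Suppose that
\begin{enumerate}
\item $\|\Omega_{\mu(Z)}\|_2^2\le B$ and $\|Y\|\le C$ almost surely.
\item For some $L>0$ and $\iota\in(0,1]$,
$\|\Omega_u-\Omega_{u'}\|\le L\|u-u'\|^\iota$ for all embeddings $u,u'$.
\item $H_\rho\in\HO$, and $H_\rho=T^{\frac{c-1}{2}}G$ with $c\in(1,2]$ and
$\|G\|^2\le\zeta$.
\item For some $b\in(1,\infty]$, the nonzero eigenvalues of $T$ satisfy
$t_k\le\beta k^{-b}$.
\end{enumerate}
\end{hypothesis}

As in the proof in \cite{singh}, the embeddings in item 2 include the estimated
ones. The linear kernel has $L=\iota=1$. Following \cite{caponnetto},
$b=\infty$ means that $T$ has rank at most $\beta$, and exponents involving $b$
are then read as limits. By continuity all features lie in separable subspaces,
so we may take every Hilbert space to be separable.

\textbf{Convergence:} Hypotheses 1--9 of \cite{singh} imply our two hypotheses,
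so the next statement contains their main theorem.

\begin{theorem}[Theorem 4 of \cite{singh}]\label{rate}
Let Hypotheses~\ref{h1}--\ref{h2} hold and fix $a>0$. Set
$n=m^{\frac{a(c_1+1)}{\iota(c_1-1)}}$, rounded to an integer, and
$\lambda=n^{-\frac1{c_1+1}}$.
\begin{enumerate}
\item For $a\le\frac{b(c+1)}{bc+1}$, the choice $\xi=m^{-\frac a{c+1}}$ gives
$\mathcal{E}(\hat H^m_\xi)-\mathcal{E}(H_\rho)=O_p(m^{-\frac{ac}{c+1}})$.
\item For $a\ge\frac{b(c+1)}{bc+1}$, the choice $\xi=m^{-\frac b{bc+1}}$ gives
$\mathcal{E}(\hat H^m_\xi)-\mathcal{E}(H_\rho)=O_p(m^{-\frac{bc}{bc+1}})$.
\end{enumerate}
\end{theorem}

The two cases record which condition in \eqref{conditions} binds. The second
rate is the one shown in \cite{caponnetto} to be minimax optimal for
single-stage regression. Our proof allows any dependence between the two
samples. Under sample splitting, a further short argument gives a better bound.

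\begin{theorem}\label{fewer}
Let Hypotheses~\ref{h1}--\ref{h2} hold. Suppose that the two samples are
independent and that $\Ex[Y|Z]=H_\rho(\mu(Z))$. Set
$\lambda=n^{-\frac1{c_1+1}}$ and
$\xi=\max\{\lambda^{\iota c_1/c},m^{-\frac b{bc+1}}\}$. Then, as
$n,m\to\infty$,
\[
\mathcal{E}(\hat H^m_\xi)-\mathcal{E}(H_\rho)
=O_p\Big(n^{-\frac{\iota c_1}{c_1+1}}+m^{-\frac{bc}{bc+1}}\Big).
\]
\end{theorem}

The condition on $\Ex[Y|Z]$ is the stage 2 regression equation of
\cite[Section 4.2]{singh}. For the linear kernel and $h\in\HX$, it is immediate
from the causal model. Theorem~\ref{fewer} reaches the single-stage rate at
$n=m^p$ with $p=\frac{bc}{bc+1}\cdot\frac{c_1+1}{\iota c_1}<\frac2\iota$, while
Theorem~\ref{rate} asks for
$p=\frac{b(c+1)}{bc+1}\cdot\frac{c_1+1}{\iota(c_1-1)}>\frac3\iota$.

\section{Conclusion}

The convergence rate of KIV follows from one perturbation bound for the normal
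equation, used once in each stage. The bound makes no reference to how the
features were estimated, so it is available for other ridge regressions on
learned features. We do not know whether the stage 1 sample size in
Theorem~\ref{fewer} is necessary.

\appendix
\section{Appendix}

\subsection{Comparison of proofs}\label{app:compare}

In stage 1, \cite{singh} split the error at the population ridge solution, and
bound the sampling part by a Bernstein inequality and a case distinction. In
stage 2 they introduce a second population ridge solution and an infeasible
estimator, which leads to five error terms. Bounding these takes the
concentration steps of \cite[Theorem 4]{caponnetto}, a Neumann series for the
empirical inverse, and a separate estimate of the norm of the infeasible
estimator. The outcome is a six-term bound with two constraints, which is
optimized by citing \cite[Theorem 5]{szabo}.

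None of these steps occurs below. We compare each estimator directly with its
target. The weight applied to the normal equation is deterministic, so no
random inverse has to be bounded and second moments suffice. The auxiliary
finite sample bounds of \cite{singh} depend logarithmically on the confidence
level. We do not reproduce that dependence, which is not part of their main
theorem.

\subsection{Both stages: Proposition}\label{app:ridge}

\begin{proof}[Proof of Proposition~\ref{ridge}]
Let $W=(\Sigma+\tau)^{-1/2}$, so that $\|W\|\le\tau^{-1/2}$. The quantity to be
bounded is $D^2$, where $D=\|W^{-1}(\hat\theta-\theta)\|_2$.

\textit{Size of the perturbation.} Let
\[
\Delta=\|W(\hat g-g)\|_2+\|W(\hat\Sigma-\Sigma)\|,
\]
and let $\Delta_0$ be the same expression with $A_i$ in place of $\hat A_i$.
The two terms of $\Delta_0$ are the norms of the centered sample means of $WAV$
and $WAA^*$. Both variables have Hilbert-Schmidt norm at most $R\|WA\|_2$, and
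$\Ex\|WA\|_2^2=\tr(W\Sigma W)=\mathcal{N}_\Sigma(\tau)$. Averaging $N$ i.i.d.\
variables in a Hilbert space divides the variance by $N$, so
\begin{equation}\label{variance}
\Ex\Delta_0\le2R\sqrt{\mathcal{N}_\Sigma(\tau)/N}.
\end{equation}
Put $\epsilon=\max_i\|\hat A_i-A_i\|$. Then
$\|\hat A_iV_i-A_iV_i\|_2\le\epsilon R$ and
$\|\hat A_i\hat A_i^*-A_iA_i^*\|\le\epsilon(2R+\epsilon)$. By Markov's
inequality and \eqref{conditions},
\[
\Delta\le\Delta_0+\tau^{-1/2}\epsilon(3R+\epsilon)=O_p(\tau^{s/2}).
\]

\textit{Effect of the perturbation.} The normal equation
$(\hat\Sigma+\tau)\hat\theta=\hat g$ rearranges to
\[
(\Sigma+\tau)(\hat\theta-\theta)
=(\hat g-\hat\Sigma\theta)-\tau\theta-(\hat\Sigma-\Sigma)(\hat\theta-\theta).
\]
For $t\ge0$ we have
$t^{\frac{s-1}2}(t+\tau)^{-\frac12}\le(t+\tau)^{\frac s2-1}\le\tau^{\frac s2-1}$,
and hence $\tau\|W\theta\|_2\le\tau^{s/2}\|F\|_2$. Applying $W$ to the equation
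and taking norms therefore gives
\begin{equation}\label{basic}
\big(1-\|W(\hat\Sigma-\Sigma)W\|\big)\,D
\le\|W(\hat g-\hat\Sigma\theta)\|_2+\tau^{s/2}\|F\|_2.
\end{equation}
On the left, $\|W(\hat\Sigma-\Sigma)W\|\le\tau^{-1/2}\Delta=o_p(1)$ because
$s>1$. On the right,
$\hat g-\hat\Sigma\theta=(\hat g-g)-(\hat\Sigma-\Sigma)\theta$, so the first
term is at most $(1+\|\theta\|_2)\Delta$. Thus $D=O_p(\tau^{s/2})$.
\end{proof}

\subsection{Stage 1: Theorem}\label{app:stage1}

\begin{proof}[Proof of Theorem~\ref{stage1}]
Take $(\mathcal{H},\mathcal{U},\mathcal{K})=(\HZ,\mathbb{R},\HX)$, $A=\phi(Z)$,
$V=\psi(X)^*$, $\hat A_i=A_i$, and $(N,\tau,s)=(n,\lambda,c_1)$. Then
$\Sigma=T_1$ and $\hat\theta=E^n_\lambda$. Conditioning on $Z$ gives
$g=\Ex[\phi(Z)\mu(Z)^*]=T_1E_\rho$. Moreover
\[
\frac{\mathcal{N}_{T_1}(\lambda)}{n}\le\frac{\tr T_1}{n\lambda}
\le\frac{\kappa^2}{n\lambda}=\kappa^2\lambda^{c_1}.
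\]
Proposition~\ref{ridge} applies with $\theta=E_\rho$ and yields both rates.
\end{proof}

\subsection{Stage 2: Theorem}\label{app:stage2}

\begin{proof}[Proof of Theorem~\ref{rate}]
In both cases $\xi=\max\{m^{-\frac a{c+1}},m^{-\frac b{bc+1}}\}$, and the
claimed rate is $\xi^c$. In particular,
\[
m^{-1}\le\xi^{c+1/b},\qquad m^{-a}\le\xi^{c+1}.
\]
Take $(\mathcal{H},\mathcal{U},\mathcal{K})=(\HO,\mathcal{Y},\mathbb{R})$,
$A=\Omega_{\mu(Z)}$, $V=Y$, $\hat A_i=\Omega_{\mu^n_\lambda(\tilde z_i)}$, and
$(N,\tau,s)=(m,\xi,c)$. Then $\Sigma=T$ and $\hat\theta=\hat H^m_\xi$. Since
$H_\rho$ minimizes the quadratic $\mathcal{E}(H)=\Ex\|Y-A^*H\|^2$ over $\HO$,
\begin{equation}\label{excess}
TH_\rho=g,\qquad
\mathcal{E}(H)-\mathcal{E}(H_\rho)=\|T^{1/2}(H-H_\rho)\|^2.
\end{equation}
So the theorem follows from Proposition~\ref{ridge} with $\theta=H_\rho$, once
we check \eqref{conditions}.

For finite $b$,
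\[
\mathcal{N}_T(\xi)\le\sum_{k\ge1}\frac{\beta}{\beta+\xi k^b}
\le\Big(\frac\beta\xi\Big)^{1/b}\int_0^\infty\frac{dt}{1+t^b},
\]
and for $b=\infty$, $\mathcal{N}_T(\xi)\le\beta$. In either case
$\mathcal{N}_T(\xi)/m=O(\xi^{-1/b}/m)=O(\xi^c)$, which is the first condition.
For the second, H\"older continuity, Theorem~\ref{stage1}, and the choice of
$n$ give
\[
\max_i\|\hat A_i-A_i\|^2
\le L^2\big(\kappa\|E^n_\lambda-E_\rho\|_2\big)^{2\iota}
=O_p\big(\lambda^{\iota(c_1-1)}\big)=O_p(m^{-a})=O_p(\xi^{c+1}).\qedhere
\]
\end{proof}

\subsection{Extension: Fewer stage 1 observations}

Nothing above depends on this subsection.

\begin{proof}[Proof of Theorem~\ref{fewer}]
Keep the notation of Appendix~\ref{app:stage2}, with $W=(T+\xi)^{-1/2}$. Since
$\xi\ge m^{-\frac b{bc+1}}$, we still have $\mathcal{N}_T(\xi)/m=O(\xi^c)$, and
also $m\xi\ge1$. Inequalities \eqref{variance} and \eqref{basic} did not use
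\eqref{conditions}. By \eqref{basic} and \eqref{excess}, it suffices to show
\begin{equation}\label{goal}
\|W(\hat\Sigma-T)W\|=o_p(1),\qquad
\|W(\hat g-\hat\Sigma H_\rho)\|=O_p(\xi^{c/2}).
\end{equation}

Let $\Ex_2$ denote expectation given the stage 1 sample. By the conditional
Markov inequality, an $O_p$ bound on $\Ex_2U$ for a variable $U\ge0$ implies
the same bound on $U$. Independence of the samples, Jensen's inequality, and
Theorem~\ref{stage1} give
\[
v:=\Ex_2\|\hat A_1-A_1\|^2
\le L^2\|T_1^{1/2}(E^n_\lambda-E_\rho)\|_2^{2\iota}
=O_p(\lambda^{\iota c_1})=O_p(\xi^c).
\]
Define $S:\HO\to\mathcal{Y}^m$ by $SH=m^{-1/2}(A_i^*H)_{i\le m}$, define
$\hat S$ likewise from the $\hat A_i$, and let $P=\hat S-S$. Then
$\|P\|^2\le\frac1m\sum_i\|\hat A_i-A_i\|^2=O_p(\xi^c)$, so $\|PW\|=o_p(1)$.
By \eqref{variance}, $\|W(S^*S-T)W\|\le\xi^{-1/2}\Delta_0=o_p(1)$. As
$\|WTW\|\le1$, both $\|SW\|$ and $\|\hat SW\|$ are $O_p(1)$. The first part of
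\eqref{goal} now follows from
$\hat\Sigma=\hat S^*\hat S=S^*S+\hat S^*P+P^*S$.

For the second part, let $r_i=\tilde y_i-A_i^*H_\rho$. Then
$\Ex[r_i|\tilde z_i]=0$, $\|r_i\|\le2C$, and
\[
W(\hat g-\hat\Sigma H_\rho)
=\frac1m\sum_{i=1}^mW\hat A_ir_i-(\hat SW)^*PH_\rho.
\]
The last term has norm at most $\|\hat SW\|\|P\|\|H_\rho\|=O_p(\xi^{c/2})$.
Given the stage 1 sample, the summands are i.i.d.\ and centered, so
\[
\Ex_2\Big\|\frac1m\sum_{i=1}^mW\hat A_ir_i\Big\|^2
\le\frac{4C^2}{m}\Ex_2\|W\hat A_1\|^2
\le\frac{8C^2}{m}\Big(\mathcal{N}_T(\xi)+\frac v\xi\Big)=O_p(\xi^c).\qedhere
\]
\end{proof}

\end{document}
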